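\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\stdL}{[0,1]_{\text{\L}}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\SAT}{\textbf{\textup{SAT}}}
\newcommand{\DEC}{\textbf{\textup{MaxSAT-DEC}}}
\newcommand{\OPT}{\textbf{\textup{MaxSAT-OPT}}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\FPNP}{\mathbf{FP}^{\mathbf{NP}}}

\begin{document}

\title{A pigeonhole reduction for the MaxSAT problem in MV-chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hanikov\'a, Many\`a and Vidal proved that the decision version of maximum satisfiability, for multisets of arbitrary formulas of {\L}ukasiewicz logic with truth values in $[0,1]$, reduces in polynomial time to satisfiability in the same semantics. Their argument defines the number $1/k$ by a formula and then counts by truncated addition. This note gives a proof that uses no arithmetic on truth values. The reduction is a single formula, adapted from a Boolean pigeonhole encoding, and it is correct in every nontrivial MV-chain. For $[0,1]$ and for each fixed nontrivial finite MV-chain, we deduce that the decision problem is NP-complete and classify the optimization problem in the framework of Krentel.
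\end{abstract}

\section{Introduction}

The Boolean satisfiability problem asks whether all clauses in a given list can be true together. Maximum satisfiability asks how many of them can. The decision version of the second problem, with a threshold $k$, is routinely reduced to the first one by expressing the words ``at least $k$'' with a propositional formula in auxiliary variables.

Both problems can be posed for arbitrary formulas of {\L}ukasiewicz logic, interpreted in the standard MV-algebra $\stdL$, where a formula counts as satisfied if its value is $1$. Satisfiability in this semantics is $\NP$-complete by a theorem of Mundici \cite{Mun87}. Maximum satisfiability was considered by El Halaby and Abdalla \cite{EA16}, who proposed encodings into several constraint formalisms. Hanikov\'a, Many\`a and Vidal \cite{HMV23,HMV26} gave a polynomial-time many-one reduction of its decision version to satisfiability \cite[Theorem 4.1]{HMV26}, and used it to determine the complexity of both the decision and the optimization problem. Lapenta and Napolitano \cite{LN26} treated weighted variants, as well as satisfaction to a given rational degree.

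The obstacle to such a reduction is that an unsatisfied formula may have a value arbitrarily close to $1$, so satisfied formulas cannot be counted by summing truth values. The solution in \cite{HMV23,HMV26}, which builds on \cite{Mun99,PMF23}, has four components. One formula implicitly defines $1/k$. A family of formulas confines auxiliary variables to $\{0,1/k\}$. Another family scales these variables by $k$ and compares them with the input formulas. A last formula adds them up. The threshold $k=1$ is handled separately.

We prove the reducibility theorem without any of these components. Instead of counting the satisfied formulas, we require that one can, $k$ times in a row, \emph{pick a satisfied formula that has not been picked before}. This requirement uses the input formulas only under conjunctions and weak disjunctions, and there all values below $1$ fail alike.

The device comes from Boolean satisfiability solving: it is a form of the pigeonhole encoding of cardinality constraints due to Jabbour, Sa\"is and Salhi \cite{JSS14}. The question whether Boolean cardinality encodings can serve in {\L}ukasiewicz logic was raised, for clauses built with strong disjunction, in \cite[Section 3.1]{EA16}. What we add is the observation that the pigeonhole encoding, written with weak disjunction, is correct for arbitrary formulas in any nontrivial MV-chain, with no need to force any variable to be Boolean.

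The note is organized as follows. Section \ref{s_prelim} fixes the language and the computational problems. Section \ref{s_clauses} contains a rounding lemma, used only for lower bounds, which replaces the convexity argument of \cite[Section 3]{HMV26}. Section \ref{s_method} proves the reduction in Theorem \ref{thm_main} and derives the complexity results \cite[Corollary 4.2 and Theorem 4.5]{HMV26} along with their finite-valued analogues. Section \ref{s_concl} compares the two reductions.

\section{Preliminaries and problem statements}
\label{s_prelim}

Formulas are built from propositional variables with the connectives $\neg$ and $\oplus$. Strong conjunction and weak disjunction are defined by
\[
\alpha\odot\beta := \neg(\neg\alpha\oplus\neg\beta),
\qquad
\alpha\vee\beta := \neg(\neg\alpha\oplus\beta)\oplus\beta .
\]
Iterated disjunctions are bracketed to the left. Expanding one of them into the basic language then copies each disjunct at most twice, while expanding $\odot$ duplicates nothing. The proofs below apply equally if $\odot$, $\vee$, $\wedge$ and $\to$ are taken as primitive.

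The algebra $\stdL$ interprets $\neg a$ as $1-a$ and $a\oplus b$ as $\min(1,a+b)$ on the real interval $[0,1]$. For $N\geq 1$, its subalgebra on $\{0,\frac1N,\dots,1\}$ is denoted $\MV_N$; thus $\MV_1$ is the two-element Boolean algebra. All of these are \emph{nontrivial MV-chains}, that is, totally ordered MV-algebras with $0\neq 1$.

An assignment $v$ \emph{satisfies} a formula $\varphi$ if $v(\varphi)=1$. In an MV-chain we have $a\odot b\leq\min(a,b)$, $1\odot 1=1$ and $a\vee b=\max(a,b)$, and $\neg$ is an involution exchanging $0$ and $1$. Therefore:
\begin{equation}
\label{eq_sem}
\begin{aligned}
v \text{ satisfies } \alpha\odot\beta &\iff v \text{ satisfies both } \alpha \text{ and } \beta,\\
v \text{ satisfies } \alpha\vee\beta &\iff v \text{ satisfies at least one of } \alpha \text{ and } \beta,\\
v \text{ satisfies } \neg\alpha &\iff v(\alpha)=0.
\end{aligned}
\end{equation}
These equivalences and $0\neq1$ are all that the reduction needs.

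A multiset of formulas is given as a list $S=\langle\varphi_1,\dots,\varphi_m\rangle$, and its members are always counted with multiplicity. Each nontrivial MV-chain $\A$ determines three problems.

\medskip\noindent
$\SAT_\A$\\
\textbf{Instance:} a formula $\varphi$.\\
\textbf{Output:} whether some assignment in $\A$ satisfies $\varphi$.

\medskip\noindent
$\OPT_\A$\\
\textbf{Instance:} a multiset $S=\langle\varphi_1,\dots,\varphi_m\rangle$ of formulas.\\
\textbf{Output:} the largest number of members of $S$ satisfied by one assignment in $\A$.

\medskip\noindent
$\DEC_\A$\\
\textbf{Instance:} a multiset $S$ as above and an integer $k$ with $1\leq k\leq m$.\\
\textbf{Output:} whether some assignment in $\A$ satisfies at least $k$ members of $S$.

\medskip
The following known fact enters the corollaries only. We recall its usual proof, which goes back to H\"ahnle \cite{Hah94}.

\begin{lemma}[{\cite{Mun87}}]
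\label{lm_np}
If $\A$ is $\stdL$ or a fixed $\MV_N$, then $\SAT_\A$ is in $\NP$.
\end{lemma}

\begin{proof}
For $\MV_N$, guess an assignment. For $\stdL$, take an unknown $z_\psi\in[0,1]$ for each subformula $\psi$ of the input $\varphi$, and require $z_\varphi=1$ and $z_{\neg\alpha}=1-z_\alpha$ for each subformula $\neg\alpha$. Every binary connective is the minimum or the maximum of two affine functions of its arguments. For each subformula headed by one, guess which of the two is attained, and record the guess by one linear equation and one linear inequality. Then $\varphi$ is satisfiable if and only if some sequence of guesses yields a solvable system. Solvability over the reals of a system of linear constraints with integer coefficients is decidable in polynomial time \cite[Chapter 13]{Sch86}.
\end{proof}

\section{Clauses and Boolean assignments}
\label{s_clauses}

A \emph{literal} is a variable or a negated variable, and a \emph{clause} is a $\vee$-disjunction of literals. For $\stdL$, the next lemma is \cite[Theorem 3.4]{HMV26}; see \cite[Section 7]{HS16} for related results on satisfiability in a wider class of algebras.

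\begin{lemma}
\label{lm_round}
If $\A$ is a nontrivial MV-chain and $S$ is a multiset of clauses, then $\OPT_\A(S)=\OPT_{\MV_1}(S)$.
\end{lemma}

\begin{proof}
Every Boolean assignment is an assignment in $\A$. Conversely, given an assignment $v$ in $\A$, change to $0$ the value of every variable that $v$ does not send to $1$. A literal satisfied by $v$ has its variable at $0$ or $1$, so it stays satisfied. By \eqref{eq_sem}, so does every clause satisfied by $v$.
\end{proof}

\section{Pigeonhole method}
\label{s_method}

Let $S=\langle\varphi_1,\dots,\varphi_m\rangle$ and $1\leq k\leq m$. Take new variables $p_{i,j}$ for $1\leq i\leq m$ and $1\leq j\leq k$, to be read as ``the $i$-th formula is picked at step $j$''. Put
\[
\Psi_{S,k} \;:=\; \bigodot_{j=1}^{k}\ \bigvee_{i=1}^{m}
\Bigl(\varphi_i\odot p_{i,j}\odot\bigodot_{h<j}\neg p_{i,h}\Bigr),
\]
where the innermost product is omitted for $j=1$. This formula consists of $k$ copies of each $\varphi_i$ and $mk(k+1)/2$ further literals, and expansion into the basic language at most doubles these numbers. As $k\leq m$, it can be written down in polynomial time.

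\begin{theorem}
\label{thm_main}
Let $\A$ be a nontrivial MV-chain, for instance $\stdL$. An assignment in $\A$ to the variables of $S$ satisfies at least $k$ members of $S$ if and only if it extends to an assignment in $\A$ satisfying $\Psi_{S,k}$. Hence $(S,k)\mapsto\Psi_{S,k}$ is a polynomial-time many-one reduction of $\DEC_\A$ to $\SAT_\A$.
\end{theorem}

\begin{proof}
By \eqref{eq_sem}, an assignment $v$ satisfies $\Psi_{S,k}$ exactly when there are indices $i_1,\dots,i_k$ such that, for every $j$,
\begin{equation}
\label{eq_pick}
v(\varphi_{i_j})=1,\qquad v(p_{i_j,j})=1,\qquad v(p_{i_j,h})=0\ \text{ for all } h<j.
\end{equation}
If $\varphi_{i_1},\dots,\varphi_{i_k}$ are satisfied and the indices are distinct, we obtain \eqref{eq_pick} by giving $p_{i,j}$ the value $1$ for $i=i_j$ and the value $0$ otherwise. Conversely, \eqref{eq_pick} forces the indices to be distinct, because $v(p_{i_h,h})=1\neq 0=v(p_{i_j,h})$ whenever $h<j$. So $v$ satisfies at least $k$ members of $S$.
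\end{proof}

The complexity classification now follows by the standard steps, as in \cite[Section 4]{HMV26}.

\begin{corollary}
\label{cor_np}
If $\A$ is $\stdL$ or a fixed $\MV_N$, then $\DEC_\A$ is $\NP$-complete.
\end{corollary}

\begin{proof}
Membership follows from Theorem \ref{thm_main} and Lemma \ref{lm_np}. By Lemma \ref{lm_round}, the restriction to multisets of clauses with $k=m$ is Boolean satisfiability in conjunctive normal form, which is $\NP$-hard \cite{Coo71}.
\end{proof}

For the optimization problem, let $\FPNP[O(\log n)]$ be the class of functions with values in the natural numbers that are computable in polynomial time with $O(\log n)$ queries to an $\NP$ oracle, where $n$ is the length of the input. A \emph{metric reduction} of $f$ to $g$ consists of polynomial-time functions $h_1,h_2$ with $f(x)=h_2(x,g(h_1(x)))$ for all $x$. Krentel \cite[Theorem 2.2 and p.~500]{Kre88} showed that Boolean maximum satisfiability for clauses is complete for this class under metric reductions.

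\begin{corollary}
\label{cor_opt}
If $\A$ is $\stdL$ or a fixed $\MV_N$, then $\OPT_\A$ is complete for $\FPNP[O(\log n)]$ under metric reductions. On $m$ formulas, $\lceil\log_2(m+1)\rceil$ queries to $\SAT_\A$ suffice.
\end{corollary}

\begin{proof}
The optimum lies in $\{0,\dots,m\}$. By Theorem \ref{thm_main}, binary search finds it with the stated number of queries of the form $\Psi_{S,k}$, and the oracle is in $\NP$ by Lemma \ref{lm_np}. For hardness, let $h_1$ read Boolean clauses as clauses in the sense of Section \ref{s_clauses}, and let $h_2(x,t)=t$. By Lemma \ref{lm_round}, this is a metric reduction of Krentel's problem to $\OPT_\A$.
\end{proof}

\section{Concluding remarks}
\label{s_concl}

Theorem 4.1 of \cite{HMV26} expresses reducibility by naming a particular set of formulas. Nothing above depends on that set. To cover the original wording too, and to show what has been dispensed with, we recall it together with the argument of \cite{HMV26} in condensed form.

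\begin{remark}
Write $r\alpha$ for the $\oplus$-sum of $r$ copies of $\alpha$, and $\alpha\leftrightarrow\beta$ for $(\neg\alpha\oplus\beta)\odot(\neg\beta\oplus\alpha)$, which is satisfied exactly when $\alpha$ and $\beta$ have equal values. For $2\leq k\leq m$ and new variables $y,y_1,\dots,y_m$, the set consists of
\[
y\leftrightarrow\neg((k-1)y),\qquad
(y_i\leftrightarrow y)\vee\neg y_i,\qquad
(\varphi_i\leftrightarrow ky_i)\vee\neg y_i,\qquad
y_1\oplus\dots\oplus y_m,
\]
where $1\leq i\leq m$. For $v$ in $\stdL$, the first formula says that $v(y)=\max(0,1-(k-1)v(y))$, and the only solution of this equation is $v(y)=1/k$. Given that, the second says that $v(y_i)\in\{0,1/k\}$. The third then says that $v(y_i)=1/k$ implies $v(\varphi_i)=k\cdot\frac1k=1$. The last says that the $v(y_i)$ add up to at least $1$, so that at least $k$ of them equal $1/k$. Hence the set is satisfiable in $\stdL$ if and only if some $k$ members of $S$ are jointly satisfiable there.
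\end{remark}

This set is the more compact of the two encodings. If $S$ has $s$ occurrences of variables, it has $O(s+mk)$ of them, against $O(ks+mk^2)$ for $\Psi_{S,k}$, and we make no claim about the performance of solvers. On the other hand, it depends on the element $1/k$: in $\MV_N$ it is unsatisfiable, whatever $S$ is, unless $k$ divides $N$. The finite chains are treated in \cite[Section 5]{HMV26} by a separate translation into Boolean logic. The formula $\Psi_{S,k}$ does not depend on the chain, so one argument covers the Boolean, the finite-valued and the infinite-valued semantics, for every threshold $1\leq k\leq m$.

\end{document}
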